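\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\NAE}{\mathbf{NAE}}
\newcommand{\CF}{\mathbf{CF}}
\newcommand{\OR}{\mathbf{OR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Hardness of conflict-free hypergraph colouring\\with almost polynomially many colours}
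\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approximate colouring of hypergraphs of constant uniformity when the number of available colours grows with the number $N$ of vertices.

Firstly, for every $\eps>0$ we give a constant $r$ such that it is \NP-hard to find a conflict-free colouring with $N^{1/(\log\log N)^\eps}$ colours of an $r$-uniform hypergraph that has one with $r$ colours. Nakajima, Verwimp, Wrochna, and \v{Z}ivn\'y [ICALP'25] proved hardness for constantly many colours.

Secondly, we obtain a nearly optimal gap for the covering problem of Guruswami, H{\aa}stad, and Sudan. For a Boolean predicate whose arity depends only on $\eps$, it is \NP-hard to tell satisfiable instances on $N$ variables from instances that cannot be covered by $\log N/(\log\log N)^\eps$ assignments. The gap cannot exceed $\lceil\log N\rceil$.

Thirdly, for uniformity four we prove quasi-\NP-hardness with $2^{(\log N)^{\Omega(1)}}$ colours. This holds for conflict-free colouring with three promised colours, and for ordinary colouring with two promised colours.
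\end{abstract}

\section{Introduction}

\paragraph{Graph colouring}
How many colours does an efficient algorithm need for an $N$-vertex graph that is promised to be 3-colourable? All known algorithms use $N^{\Omega(1)}$ colours. It was shown only recently that no constant suffices unless $\mathsf{P}=\NP$; see~\cite{Ope26}, or~\cite{FMW26} together with~\cite{GS20}. Larger lower bounds are known for hypergraphs. Even there, if the uniformity and the promised number of colours are constant, the published \NP-hardness results that we know of stop at polylogarithmically many colours. In this paper we come close to $N^{\Omega(1)}$ for conflict-free colourings.

\medskip
The edges of an \emph{$r$-uniform hypergraph} are $r$-tuples of vertices. A colouring of the vertices is \emph{nonmonochromatic} (NAE) if every edge receives at least two colours. It is \emph{conflict-free} (CF) if in every edge some colour occurs exactly once~\cite{ELRS03}.

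\paragraph{Promise CSPs}
We use the notation of~\cite{NVWZ25}. The relational structures $\NAE^r_k$ and $\CF^r_k$ have $k$ colours as their elements, and their relations consist of the nonmonochromatic and the conflict-free $r$-tuples respectively. We write $\X\to\mathbf A$ if there is a homomorphism from $\X$ to $\mathbf A$. The problem $\PCSP(\mathbf A,\mathbf B)$ is to distinguish $\X\to\mathbf A$ from $\X\not\to\mathbf B$, and its hardness implies hardness of the corresponding search problem. The number $\ell$ of colours in $\mathbf B$ may depend on the number $N$ of elements of $\X$, and is rounded down when necessary. A problem is \emph{quasi-\NP-hard} if 3-SAT reduces to it in deterministic time $2^{(\log n)^{O(1)}}$.

\paragraph{Conflict-free colourings}
Nakajima, Verwimp, Wrochna, and \v{Z}ivn\'y~\cite{NVWZ25} proved that $\PCSP(\CF^r_k,\CF^r_\ell)$ is \NP-hard for all constants $r\geq3$ and $\ell\geq k\geq2$, apart from the tractable case $(r,k)=(4,2)$.

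For growing $\ell$ and suitable constants $r$ and $k$, one can transfer lower bounds from NAE colouring (cf.~\Cref{lem:red}). In this way a theorem of Bhangale~\cite{Bha18} gives \NP-hardness for $\ell=(\log N)^{\Omega(1)}$. The line of work~\cite{GHH17,KS17,Var15,Hua15}, based on shortened long codes~\cite{BGH15}, gives quasi-\NP-hardness for $\ell=2^{(\log N)^{1/10-o(1)}}$. Our main result is the following.

\begin{restatable}{theorem}{thmcf}\label{thm:cf}
For every $\eps>0$ there is a constant $r$ such that $\PCSP(\CF^r_r,\CF^r_\ell)$ is \NP-hard for $\ell=N^{1/(\log\log N)^\eps}$.
\end{restatable}

The reduction is deterministic, and $r=O(1/\eps)$ as $\eps\to0$. Hardness for $\ell=N^{\Omega(1)}$ remains open.

\paragraph{Covering}
A CF colouring never gives an edge a pattern that splits into pairs of equal colours. This is the only property of CF colourings that our soundness proofs use, so we define
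\[
\OR^c_\ell=\bigl(\{0,\dots,\ell-1\},\ \{(x_1,y_1,\dots,x_c,y_c)\mid x_i\neq y_i\text{ for some }i\}\bigr).
\]
The case $c=2$ is an ordered form of the Block-NAE condition isolated in~\cite{NVWZ25}.

Reading a colour as a string of $t$ bits, we see that $\X\to\OR^c_{2^t}$ if and only if there are $t$ Boolean assignments such that each constraint of $\X$ is satisfied by one of them. The least such $t$ is the \emph{covering number} of $\X$, introduced by Guruswami, H{\aa}stad, and Sudan~\cite{GHS02} and studied further by Dinur and Kol~\cite{DK13}. When finite it is at most $\lceil\log N\rceil$, since all variables can be given different colours. We almost match this bound.

\begin{restatable}{theorem}{thmcover}\label{thm:cover}
For every $\eps>0$ there is a constant $c$ such that, given an instance $\X$ with $N$ variables, it is \NP-hard to decide whether $\X\to\OR^c_2$ or the covering number of $\X$ exceeds $\log N/(\log\log N)^\eps$.
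\end{restatable}

\paragraph{Nonmonochromatic colourings}
In a violated $\OR^c$ constraint, different pairs may have different colours. Hence \Cref{thm:cover} does not give an almost polynomial bound for NAE colouring. However, a simpler form of our decoding argument improves the known bound for 2-colourable 4-uniform hypergraphs.

Hardness for this class was first proved in~\cite{GHS02}, and was raised to $(\log N)^{1-o(1)}$ colours, under quasi-polynomial reductions, in~\cite{Sak14,Bha18}. Bounds of the form $2^{(\log N)^{\Omega(1)}}$ are known for 2-colourable 8-uniform and for 4-colourable 4-uniform hypergraphs~\cite{Var15}. For 2-colourable 3-uniform hypergraphs, which we do not treat, see~\cite{DRS05,BKR26}. Our result also covers $\CF^4_3$, the central case of~\cite{NVWZ25}.

\begin{restatable}{theorem}{thmfour}\label{thm:four}
There is a constant $\gamma>0$ such that $\PCSP(\NAE^4_2,\NAE^4_\ell)$ and $\PCSP(\CF^4_3,\CF^4_\ell)$ are quasi-\NP-hard for $\ell=2^{(\log N)^\gamma}$.
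\end{restatable}

We close the introduction with the ideas behind \Cref{thm:cover}. The argument with Kneser graphs in~\cite{NVWZ25} extracts sets of about $\ell$ labels from an $\ell$-colouring. We extract sets of $O(t)$ labels, where $\ell=2^t$, by a coupling in the style of Marton~\cite{Mar86}. (Sets of logarithmic size also appear in~\cite{ABP19}, where they come from intersecting families.) So we can start from a PCP with error $t^{-O(1)}$. This matters because constant-query PCPs for \NP{} with error $2^{-t}$ are not known for our values of $t$.

The long code over $t^{O(1)}$ labels is still much too large. We replace it by a \emph{simulator}, which has about $2^{t(\log t)^\eps}$ vertices. Any colouring of a simulator defines a function on the whole long code with small Fourier $\ell_1$-norm, and the coupling is applied to this function. Simulators are assembled from standard parts: the sumcheck protocol~\cite{LFKN92}, a low-degree test, and composition~\cite{AS98,DFK11}. The analysis needs an extra idea. A colouring behaves like a weighted list of $2^{O(t)}$ proofs, which is far more than the number of labels, so it is useless to know that some proof in the list passes a test. We must preserve a signed sum over the whole list. \Cref{lem:table} makes this possible by giving every auxiliary table weight exactly one on a prescribed list.

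\section{Preliminaries}

Logarithms are binary unless written as $\ln$. Edges may repeat vertices. Repetitions can be removed by replacing each vertex by $r\ell$ copies, and each edge by all corresponding tuples of distinct copies. Any $\ell$-colouring then gives the same colour to $r$ copies of each vertex, and so yields a colouring of the original hypergraph. The increase in size does not affect our theorems.

\begin{lemma}\label{lem:red}
Given an instance $\X$ of arity $2c$ with $N$ variables, one can compute in polynomial time a $2c$-uniform hypergraph $\X'$ with $cN$ vertices such that $\X\to\OR^c_2$ implies $\X'\to\CF^{2c}_{2c}$, and $\X'\to\CF^{2c}_\ell$ implies $\X\to\OR^c_{\ell^c}$.
\end{lemma}
\begin{proof}
The vertices are the pairs $(x,i)$ with $x$ a variable and $i\in[c]$. A constraint $(x_1,y_1,\dots,x_c,y_c)$ becomes the edge consisting of $(x_i,i)$ and $(y_i,i)$ for $i\in[c]$. Given $f\colon\X\to\OR^c_2$, colour $(x,i)$ by $(f(x),i)$. Conversely, given a CF colouring $g$, colour $x$ by $(g(x,1),\dots,g(x,c))$. A constraint violated by this colouring would give an edge in which $g$ uses every colour an even number of times.
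\end{proof}

A \emph{$q$-CSP} over an alphabet $\Sigma$ is a list of constraints, each consisting of $q$ distinct variables and a nonempty relation $R\subseteq\Sigma^q$. Its \emph{value} is the largest fraction of constraints satisfied by one assignment. The next theorem is the known part of the sliding scale conjecture, specialised to inverse polylogarithmic error.

\begin{theorem}[\cite{RS97,AS03,DFK11}]\label{thm:pcp}
There is a constant $q$ such that, for every constant $a$, a 3-SAT formula of size $n$ can be mapped in polynomial time to a $q$-CSP over an alphabet of size $(\log n)^{O(1)}$. Its value is $1$ if the formula is satisfiable, and at most $(\log n)^{-a}$ otherwise.
\end{theorem}

A \emph{projection game} is a bipartite multigraph with a label set $\Sigma_v$ for each vertex $v$, and a map $\pi\colon\Sigma_u\to\Sigma_v$ for each edge $(u,v)$ from left to right. Its value is the largest fraction of edges for which a labelling $(a_v)_v$ has $\pi(a_u)=a_v$.

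\begin{theorem}[\cite{AS98,ALM98,Raz98}]\label{thm:raz}
For $0<\delta\leq1/2$, a 3-SAT formula of size $n$ can be mapped in time $n^{O(\log(1/\delta))}$ to a projection game with label sets of size $\delta^{-O(1)}$. Its value is $1$ if the formula is satisfiable, and less than $\delta$ otherwise.
\end{theorem}

\begin{theorem}[\cite{Vio09}]\label{thm:viola}
Fix $d$. Given $m$ and $\delta>0$, one can compute in time $(m/\delta)^{O(1)}$ a multiset $G$ of points of $\F_2^m$ such that, for every polynomial $p$ of degree at most $d$, the averages of $(-1)^p$ over $G$ and over $\F_2^m$ differ by at most $\delta$.
\end{theorem}

Let $\Sigma$ be an ordered set, let $A\subseteq\F_2^\Sigma$ have density at least $2^{-s}$, and let $X$ be uniform in $A$. The \emph{bias} at $a\in\Sigma$ is $b_a=\E[(-1)^{X_a}\mid X_{<a}]$, a function of the earlier coordinates. The \emph{deficiency} at $a$ is $D(a)=1-H(X_a\mid X_{<a})$, where $H$ is entropy. The chain rule and Pinsker's inequality give
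\begin{equation}\label{eq:entropy}
\sum_aD(a)\leq s,\qquad \E b_a^2\leq2D(a).
\end{equation}

From now on $\F$ is a finite field of characteristic two. Degree means total degree unless a variable is specified. We often use the fact that a nonzero polynomial of degree at most $d$ vanishes on at most a $d/|\F|$ fraction of points.

\begin{lemma}\label{lem:mass}
For each $v\in\F^n$ let $w_v\colon\F\to[0,1]$ have sum at most $K$. For every set $\cP$ of polynomials of degree at most $d$,
\[
\sum_{P\in\cP}\E_v w_v(P(v))\leq K+|\cP|^2d/|\F|.
\]
\end{lemma}
\begin{proof}
For fixed $v$, the sum is at most $K$ plus the number of pairs in $\cP$ that agree at $v$.
\end{proof}

We use the line-point test of Arora and Sudan~\cite{AS03} in the following form.

\begin{theorem}[{\cite[Theorem~1.5]{HKSS24}}]\label{thm:ldt}
There is a constant $c_0>0$ such that the following holds whenever $(d/|\F|)^{c_0}<\gamma_0<\gamma\leq1$. Let $f\colon\F^n\to\F$, and assign to each line a univariate polynomial of degree at most $d$. If the polynomial of a random line agrees with $f$ at a random point of that line with probability at least $\gamma$, then $f$ agrees with some polynomial of degree at most $d$ on at least a $\gamma-\gamma_0$ fraction of $\F^n$.
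\end{theorem}

Fix distinct $\tau_0,\dots,\tau_{2d}\in\F$. Points $\xi_0,\dots,\xi_{2d},\eta\in\F^n$ define a \emph{surface}
\[
S(\tau,\sigma)=\Gamma(\tau)+\sigma\eta,
\]
where $\Gamma$ is the curve of degree at most $2d$ with $\Gamma(\tau_i)=\xi_i$ for all $i$. Let $\cW$ be the space of polynomials $p(\tau,\sigma)$ of degree at most $2d^2$ in $\tau$ and at most $d$ in $\sigma$. It contains $P\circ S$ whenever $P$ has degree at most $d$. We write $\cP\circ S$ for $\{P\circ S\mid P\in\cP\}$. The next lemma is a standard consequence of the line-point test.

\begin{lemma}\label{lem:surface}
There is a constant $C_0$ such that the following holds if $0<\gamma\leq1/2$ and $|\F|\geq(2d/\gamma)^{C_0}$. For each $f\colon\F^n\to\F$ there is a set $\cP_f$ of at most $8/\gamma$ polynomials of degree at most $d$ such that, for all $\xi_1,\dots,\xi_{2d}$,
\[
\E_{\xi_0,\eta}\ \max_{p\in\cW\setminus(\cP_f\circ S)}\ \Pr_{\tau,\sigma}\bigl[p(\tau,\sigma)=f(S(\tau,\sigma))\bigr]\leq2\gamma.
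\]
\end{lemma}
\begin{proof}
Let $\cP_f$ consist of the polynomials of degree at most $d$ that agree with $f$ on at least a $\gamma/4$ fraction of points. Any $\lfloor8/\gamma\rfloor+1$ of them would contradict \Cref{lem:mass} with $K=1$. Let $U$ be the set of points at which $f$ differs from all members of $\cP_f$. Put $f'(v)=f(v)$ on $U$ and $f'(v)=v_1^{d+1}$ elsewhere. Every polynomial of degree at most $d$ agrees with $f'$ on a fraction at most $\gamma/4+(d+1)/|\F|<\gamma/2$ of the points. By \Cref{thm:ldt}, the best agreement of $f'$ with such a polynomial on a random line is less than $\gamma$ in expectation.

For each $(\xi_0,\eta)$, choose $p$ attaining the maximum. Conditioned on $\tau\notin\{\tau_1,\dots,\tau_{2d}\}$ and $\eta\neq0$, the line $S(\tau,\cdot)$ is uniformly distributed. Hence agreement at a point of $U$ has probability at most $\gamma+(2d+1)/|\F|$. Agreement outside $U$ means that $p$ agrees at $(\tau,\sigma)$ with a member of $\cP_f\circ S$. This has probability at most $(8/\gamma)\cdot3d^2/|\F|$.
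\end{proof}

\section{Proofs of hardness}

\subsection{Simulators imply hardness}

Let $\Tr\colon\F\to\F_2$ be the trace, and put $\chi(z)=(-1)^{\Tr z}$. Let $V$ be a finite-dimensional vector space over $\F$, whose elements we call \emph{messages}, and let $V^*$ be its dual. For $w\colon V\to[0,1]$ and $\alpha\in V^*$, write
\[
|w|=\sum_{B\in V}w(B),\qquad \widehat w(\alpha)=\sum_{B\in V}w(B)\chi(\alpha(B)).
\]

\begin{definition}
A \emph{table} over $V$ is a linear map $\varphi\colon V\to W$. Its \emph{cells} are the elements of $W^*$, and a message $B$ gives the cell $g$ the \emph{value} $\Tr g(\varphi(B))$. Different tables have disjoint sets of cells.

Consider a colouring of the cells of a family of tables over $V$. A \emph{collision} is a functional $(g+g')\circ\varphi\in V^*$, where $g$ and $g'$ are cells of one table $\varphi$ that have the same colour. We allow $g=g'$. A functional is \emph{$c$-derivable} if it is a sum of $c$ collisions.
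\end{definition}

Cells will be the variables of our instance. By giving two cells the same colour, a colouring asserts that they have the same value. It therefore asserts that $\Tr\alpha(B)=0$ for each derivable $\alpha$. We want to force it to make a constant number of assertions that contradict each other. We first look at a single table.

\begin{lemma}\label{lem:table}
Colour the cells of the identity table over $W$ with $\ell$ colours, and let $L\subseteq W$. There is $w\colon W\to[0,1]$ such that $w=1$ on $L$, $|w|\leq\ell|L|$, and $\widehat w(\alpha)=0$ unless $\alpha$ is a collision.
\end{lemma}
\begin{proof}
The vectors $\chi_B=(\chi(g(B)))_{g\in W^*}$, for $B\in W$, form an orthogonal basis of $\mathbb R^{W^*}$, and each has squared norm $|W|$. Let $\Pi$ be the orthogonal projection onto the span of the pointwise products $\mathbf 1_C\chi_B$, where $C$ is a colour class and $B\in L$. Put $w(B)=\chi_B^{\mathsf T}\Pi\chi_B/|W|\in[0,1]$.

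For $B\in L$ the vector $\chi_B$ lies in the range of $\Pi$, so $w(B)=1$. Also $|w|$ is the trace of $\Pi$, which equals its rank and is at most $\ell|L|$. The range is a direct sum of spaces supported on single colour classes, so $\Pi(g,g')=0$ when $g$ and $g'$ have different colours. Finally, orthogonality of characters gives $\widehat w(\alpha)=\sum_g\Pi(g,g+\alpha)$, which is zero unless $\alpha$ is a collision.
\end{proof}

A simulator is a family of small tables that has approximately the same property.

\begin{definition}
Let $\cA\subseteq V^*$ be a set of \emph{tests}. A family of tables over $V$ is a \emph{$(c,Q)$-simulator} for $\cA$ if, for every colouring with $\ell\leq Q$ colours and every $L\subseteq V$ with $1\leq|L|\leq Q$, there is $w\colon V\to[0,1]$ such that
\begin{enumerate}
\item $w=1$ on $L$ and $|w|\leq2\ell|L|$;
\item $|\widehat w(\alpha)|\leq1/Q$ for every $\alpha\in\cA$ that is not $c$-derivable.
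\end{enumerate}
\end{definition}

It is essential that one function $w$ serves all tests, and that the bound on $|w|$ does not depend on $Q$. By \Cref{lem:table}, the identity table is a $(1,Q)$-simulator for all $\cA$ and $Q$.

The next lemma extracts a short list of labels from a dense subset of the long code. For $A\subseteq\F_2^\Sigma$ and $E\subseteq\Sigma$, choose $(\alpha_1,\alpha_2,\alpha_3)$ uniformly among the triples of vectors whose sum equals $1$ at every coordinate in $E$. Let $g_A(E)$ be the probability that all three vectors belong to $A$.

\begin{lemma}\label{lem:coupling}
Let $A\subseteq\F_2^\Sigma$ have density at least $2^{-s}$, where $s\geq1$. There is a random set $Z\subseteq\Sigma$, always of size at most $72s$, such that for every $E\subseteq\Sigma$,
\[
g_A(E)\geq2^{-60s}\Pr[Z\cap E=\varnothing]^4.
\]
\end{lemma}
\begin{proof}
We generate two triples $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ and $\beta=(\beta_1,\beta_2,\beta_3)$ and a set $Z'$, one coordinate at a time. At coordinate $a$, let $b_j$ be the bias of $A$ at $a$ given the earlier coordinates of $\alpha_j$.
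\begin{itemize}
\item If $\sum_jb_j^2\leq1/3$, then $\sum_j|b_j|\leq1$. Choose $z\in\F_2^3$ of odd parity with probability $\frac14(1+\sum_jb_j(-1)^{z_j})$, and set $\alpha_j(a)=\beta_j(a)=z_j$.
\item Otherwise, add $a$ to $Z'$. Choose the bits $\alpha_j(a)$ independently with biases $b_j$, and choose $(\beta_j(a))_j$ uniformly among triples of odd parity.
\end{itemize}
The coordinates of a uniform triple of odd parity are pairwise independent. So $\alpha_j(a)$ has bias $b_j$ in both cases, and each $\alpha_j$ is uniform in $A$. By~\eqref{eq:entropy}, the expected total of $\sum_jb_j^2$ over all steps is at most $6s$. In particular, $\E|Z'|\leq18s$.

Let $\rho$ be the density of the law of $\beta$ with respect to the uniform law $\mu$ on triples that sum to the all-ones vector. Given the past, each step of $\beta$ has relative entropy, in natural units, at most its $\chi^2$-divergence, which is at most $\sum_jb_j^2$. The chain rule and convexity give $\E\ln\rho(\beta)\leq6s$. The negative part of $\ln\rho(\beta)$ has expectation at most $1$, as $-x\ln x\leq1$. So its positive part has expectation at most $7s$. By Markov's inequality, the event
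\[
\mathcal G=\{|Z'|\leq72s\text{ and }\rho(\beta)\leq e^{28s}\}
\]
has probability at least $1/2$. Let $Z$ be distributed as $Z'$ conditioned on $\mathcal G$.

Fix $E$, and put $p=\Pr[Z\cap E=\varnothing]$ and $\theta=2^{-s}p/12$. Call a vector in $\F_2^E$ \emph{popular} if at least a $\theta$ fraction of its extensions lie in $A$. The restriction $\alpha_j|_E$ is unpopular with probability at most $2^s\theta=p/12$. Since $\alpha$ and $\beta$ agree outside $Z'$, with probability at least $p/2-p/4$ the event $\mathcal G$ holds and all three $\beta_j|_E$ are popular. Hence, under $\mu$, all three restrictions are popular with probability at least $e^{-28s}p/4$. Extending them independently gives $g_A(E)\geq\theta^3e^{-28s}p/4\geq2^{-60s}p^4$.
\end{proof}

Now consider a $q$-CSP over $\Sigma$. An \emph{object} $o$ is a variable or a constraint. Its label set $\Sigma_o$ is $\Sigma$ for a variable, and the relation $R$ for a constraint. Put $V_o=\F^{\Sigma_o}$, and identify a label $a$ with the unit vector at $a$. Fix $\omega\in\F$ with $\Tr\omega=1$, and identify $\alpha\in\F_2^{\Sigma_o}$ with the functional $B\mapsto\omega\sum_a\alpha(a)B(a)$. The trace of this functional at the label $a$ is the bit $\alpha(a)$.

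\begin{theorem}\label{thm:criterion}
Fix $q$ and $c$. Let $I$ be a $q$-CSP over $\Sigma$, let $t\geq1$ be an integer with $|\Sigma|\leq2^t$, and put $Q=2^{540(q+1)t}$ and $c'=3(q+1)c$. In time polynomial in $|I|$ and $2^t$, one can compute sets $\cA_o\subseteq\F_2^{\Sigma_o}$ with the following property. Given a $(c,Q)$-simulator over $V_o$ for each $\cA_o$, one can construct an instance $\X$, in time polynomial in $|I|$ and the size of the simulators, such that
\begin{enumerate}
\item if $I$ has value $1$, then $\X\to\OR^{c'}_2$;
\item if $I$ has value at most $\frac12(72(t+2))^{-q}$, then $\X\not\to\OR^{c'}_{2^t}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=t+2$ and $b=(q+1)s$.

\emph{The tests.} Consider a constraint $o_0$ with relation $R$ and variables $o_1,\dots,o_q$. Choose vectors $e_i\in\F_2^\Sigma$ for $i\in[q]$, and define $e_0\in\F_2^R$ by
\[
e_0(a_1,\dots,a_q)=\prod_{i=1}^q(1+e_i(a_i)).
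\]
For $0\leq i\leq q$, choose also $\alpha_{i1},\alpha_{i2},z_i\in\F_2^{\Sigma_{o_i}}$, and put
\[
\alpha_{i3}=\alpha_{i1}+\alpha_{i2}+1+(1+e_i)z_i,
\]
with pointwise operations. For every $a_0=(a_1,\dots,a_q)\in R$ there is an $i\geq0$ with $e_i(a_i)=1$. Thus, whatever the choices,
\begin{equation}\label{eq:cover}
\text{for every }a_0\in R\text{ there are }i,j\text{ with }\alpha_{ij}(a_i)=1.
\end{equation}
Each bit of each $\alpha_{ij}$ is a polynomial of degree at most $q+1$ in the $2^{O(t)}$ chosen bits. Apply \Cref{thm:viola} with this degree and error $2^{-360b}$. For every point of the resulting multiset $G$, add the vectors $\alpha_{ij}$ to $\cA_{o_i}$. Do this for all constraints.

\emph{The instance.} The variables of $\X$ are the cells of all the simulators. For each constraint as above, consider all sequences of $c'$ pairs of cells from the simulators of $o_0,\dots,o_q$. Each $a_0\in R$ gives values to these cells, by using the label $a_i$ for $o_i$. We make a sequence a constraint of $\X$ if, for every $a_0\in R$, one of its pairs has two different values. A satisfying assignment of $I$ gives values to all cells, and these form a homomorphism to $\OR^{c'}_2$.

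\emph{Soundness.} Suppose that $I$ has small value, and colour the cells with $\ell=2^t$ colours. For each object $o$, let $w_o$ be given by its simulator for $L=\{0\}$. We regard $\widehat w_o$ as a function on the whole of $\F_2^{\Sigma_o}$. It is a nonnegative combination of characters, of total weight at most $2\ell$, in which the trivial character has weight at least $1$. So its mean is at least $1$, and
\[
A_o=\{\alpha\in\F_2^{\Sigma_o}\mid\widehat w_o(\alpha)\geq1/2\}
\]
has density at least $1/(4\ell)=2^{-s}$. Let $Z_o$ be independent random sets given by \Cref{lem:coupling} for the sets $A_o$.

Assign to each variable $o$ a uniform element of $Z_o$, or any label if $Z_o$ is empty. A constraint is then satisfied with probability at least $(72s)^{-q}$ times the probability that $R$ meets $Z_{o_1}\times\dots\times Z_{o_q}$. By the bound on the value of $I$, there is a constraint for which the latter probability is at most $1/2$. Fix this constraint.

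For the moment, choose all the bits defining the tests uniformly, and let $E_i$ be the support of $e_i$. Suppose that $R$ misses $Z_{o_1}\times\dots\times Z_{o_q}$. For each $a_0\in Z_{o_0}$, select an $i\in[q]$ with $a_i\notin Z_{o_i}$ and require $e_i(a_i)=1$. Require also $e_i=0$ on $Z_{o_i}$ for all $i\in[q]$. These requirements are consistent, fix at most $72b$ bits, and imply $Z_{o_i}\cap E_i=\varnothing$ for $0\leq i\leq q$. By \Cref{lem:coupling} and Jensen's inequality,
\[
\Pr[\alpha_{ij}\in A_{o_i}\text{ for all }i,j]
=\E\prod_{i=0}^qg_{A_{o_i}}(E_i)
\geq2^{-60b}\bigl(\tfrac12\cdot2^{-72b}\bigr)^4\geq2^{-350b}.
\]
Hence the nonnegative quantity $\Psi=\prod_{i,j}\widehat w_{o_i}(\alpha_{ij})^2$ has expectation at least $2^{-352b}$.

Expanding the product expresses $\Psi$ as a combination of functions $(-1)^p$ with $\deg p\leq q+1$, of total weight at most $2^{6b}$. So some point of $G$ has $\Psi\geq2^{-352b}-2^{-354b}\geq2^{-353b}$. Every factor of $\Psi$ is at most $2^{2s}$, so at this point
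\[
|\widehat w_{o_i}(\alpha_{ij})|>2^{-180b}\geq1/Q\qquad\text{for all }i,j.
\]
These vectors $\alpha_{ij}$ are tests, and hence they are all $c$-derivable. Their derivations consist of $c'$ pairs of equally coloured cells. By~\eqref{eq:cover}, every $a_0\in R$ gives different values to the cells of one of these pairs. So the pairs form a constraint of $\X$, and the colouring violates it.
\end{proof}

\subsection{Constructing simulators}

The following lemma reduces the dimension of the message space at the cost of three collisions.

\begin{lemma}\label{lem:step}
There is a constant $C_1$ such that the following holds. Let $h\geq2$, $\nu\geq1$ and $d=3\nu h$. Suppose that $1\leq\dim V\leq h^\nu$, $Q\geq\max(d,10)$ and $|\F|\geq Q^{C_1}$. Given a nonempty $\cA\subseteq V^*$, one can construct in time $|\cA|\cdot|\F|^{O(\nu)}$
\begin{itemize}
\item a family of tables $V\to\F$, and
\item linear maps $V\to V_u$ with $1\leq\dim V_u\leq d^4$, together with sets $\cA_u\subseteq V_u^*$ of size at most $|\F|^5$,
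\end{itemize}
with this property. Take any $(c,Q^{20})$-simulator for each $\cA_u$, and compose its tables with $V\to V_u$. All these tables, together with the first family, form a $(c+3,Q)$-simulator for $\cA$.
\end{lemma}
\begin{proof}
Choose $H\subseteq\F$ of size $h$, and regard $V$ as a subspace of $\F^{H^\nu}$. For a function $B$ on a power of $H$, let $\widetilde B$ be its interpolating polynomial of degree less than $h$ in each variable. For each $x\in\F^\nu$ we include the \emph{main table} $B\mapsto\widetilde B(x)$. The rest of the construction is carried out separately for each $\alpha\in\cA$.

\emph{Encoding.} Choose $M\colon H^\nu\times H^\nu\to\F$ so that the functionals $B\mapsto\sum_xM(x,y)B(x)$, for $y\in H^\nu$, all restrict to $\alpha$ on $V$, and so that their differences span the annihilator of $V$. This is possible since the annihilator has dimension less than $h^\nu$.

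Fix distinct $\theta_0,\dots,\theta_{\nu+1}\in\F$. Let $\Lambda_i$ and $\Lambda'_a$ be the Lagrange basis polynomials for these points and for $H$ respectively. For a polynomial $P(Z,X,Y)$ in $1+\nu+\nu$ variables, write $P_i(X,Y)=P(\theta_i,X,Y)$. Write $X^{i\gets a}$ for $X$ with its $i$th coordinate replaced by $a$. Consider the sumcheck identities
\begin{equation}\label{eq:identities}
\begin{aligned}
P(Z,X,Y)&=\textstyle\sum_{i=0}^{\nu+1}\Lambda_i(Z)P_i(X,Y),\\
P_0(X,Y)&=\textstyle\sum_{a\in H}\Lambda'_a(X_i)P_0(X^{i\gets a},0)&&(i\in[\nu]),\\
P_1(X,Y)&=\widetilde M(X,Y)P_0(X,Y),\\
P_{i+1}(X,Y)&=\textstyle\sum_{a\in H}P_i(X^{i\gets a},Y)&&(i\in[\nu]),\\
P_{\nu+1}(X,Y)&=P_{\nu+1}(0,0).
\end{aligned}
\end{equation}
The second line says that $P_0=\widetilde B(X)$ for some $B\in\F^{H^\nu}$. The first four lines determine $P$ from $B$, and give $P_{\nu+1}=\sum_{x\in H^\nu}\widetilde M(x,Y)B(x)$. The last line then holds exactly when $B\in V$. Thus the solutions are polynomials $P^B$, one for each $B\in V$. The polynomial $P^B$ depends linearly on $B$, has degree at most $d$, and satisfies $P^B_{\nu+1}=\alpha(B)$. Any other polynomial of degree at most $d$ satisfies all the identities at a random point with probability at most $2d/|\F|$.

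For each $v\in\F^{2\nu+1}$ we include the \emph{auxiliary table} $B\mapsto P^B(v)$.

\emph{The smaller spaces.} Let $u=(x,x',\zeta,\xi_0,\eta)$, where $x,x'\in\F^\nu$ and $\zeta,\xi_0,\eta\in\F^{2\nu+1}$. Put
\[
\xi_1=(\theta_0,x,0),\qquad\xi_2=(\theta_0,x',0),\qquad\xi_3=(\theta_{\nu+1},0,0).
\]
Evaluating~\eqref{eq:identities} at $\zeta$ reads $P$ at $\xi_3$ and at no more than $2\nu h+\nu+3\leq2d-3$ other points. List these as $\xi_4,\dots,\xi_{2d}$, padding with zeros, and let $S_u$ be the surface defined by $\xi_0,\dots,\xi_{2d},\eta$.

For $p\in\cW$ write $p[i]=p(\tau_i,0)$. Let $V_u$ consist of those $p\in\cW$ for which~\eqref{eq:identities} holds at $\zeta$ when $p[i]$ is substituted for $P(\xi_i)$. This space is nonzero, as it contains the polynomial $\sigma$, and its dimension is at most $(2d^2+1)(d+1)\leq d^4$. The map $V\to V_u$ is $B\mapsto P^B\circ S_u$. The set $\cA_u$ consists of the functionals
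\begin{equation}\label{eq:tests}
p\mapsto p[3]+\lambda p[1]+\lambda'p[2]+\lambda''p(\tau,\sigma),\qquad\lambda,\lambda',\lambda'',\tau,\sigma\in\F.
\end{equation}
This completes the construction. In the estimates below, $C_1$ is taken large enough for all terms with $|\F|$ in the denominator to be as small as claimed.

\emph{The weight function.} Fix a colouring with $\ell\leq Q$ colours and a set $L$ with $1\leq|L|\leq Q$. Put $K=\ell|L|\leq Q^2$. Apply \Cref{lem:table} to the colouring of each main table and the list $\{\widetilde B(x)\mid B\in L\}$. This gives $w_x\colon\F\to[0,1]$ with $|w_x|\leq K$. Define
\[
m(B)=\E_xw_x(\widetilde B(x)),\qquad L'=\{B\in V\mid m(B)\geq Q^{-7}\},\qquad w=m^2\cdot\mathbf 1_{L'}.
\]
Any $\lfloor2KQ^7\rfloor+1$ elements of $L'$ would contradict \Cref{lem:mass}, so $|L'|\leq2Q^9$. The same lemma then gives $|w|\leq\sum_{B\in L'}m(B)\leq2K$. Also $w=1$ on $L$. Note that $w$ does not depend on the test.

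Fix $\alpha\in\cA$ that is not $(c+3)$-derivable. It remains to prove that $|\widehat w(\alpha)|\leq1/Q$. Put $K'=\ell|L'|\leq2Q^{10}$. For each auxiliary table of $\alpha$, \Cref{lem:table} gives $w'_v\colon\F\to[0,1]$ with $|w'_v|\leq K'$. For each $u$, the simulator for $\cA_u$ gives $w''_u\colon V_u\to[0,1]$ with $|w''_u|\leq2K'$. In both cases we use the image of $L'$ as the list, so that
\begin{equation}\label{eq:one}
w'_v(P^B(v))=w''_u(P^B\circ S_u)=1\qquad\text{for all }B\in L'.
\end{equation}
Choose $u,\tau,\sigma$ uniformly, let $v=S_u(\tau,\sigma)$, and consider
\[
\Delta=\E\sum_{p\in V_u}w''_u(p)\,w_x(p[1])\,w_{x'}(p[2])\,w'_v(p(\tau,\sigma))\,\chi(p[3]).
\]

\emph{$\Delta$ is small.} Fourier inversion gives $w_x(z)=|\F|^{-1}\sum_\lambda\widehat w_x(\lambda)\chi(\lambda z)$. The coefficients have total absolute value at most $K$, and vanish unless $B\mapsto\lambda\widetilde B(x)$ is a collision. Expand $w_{x'}$ and $w'_v$ in the same way. Then $\Delta$ becomes a combination, of total absolute weight at most $K^2K'$, of numbers $\widehat{w''_u}(\beta)$. Here $\beta$ is a test of the form~\eqref{eq:tests} whose composition with $V\to V_u$ equals $\alpha$ plus three collisions. If $\beta$ were $c$-derivable over $V_u$, then $\alpha$ would be $(c+3)$-derivable over $V$. So it is not, and
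\[
|\Delta|\leq K^2K'Q^{-20}\leq Q^{-2}.
\]

\emph{$\Delta$ is close to $\widehat w(\alpha)$.} Each $w'_v$ exceeds $Q^{-13}$ at no more than $2Q^{23}$ places. So there are at most $2Q^{23}$ functions $f_i\colon\F^{2\nu+1}\to\F$ such that
\[
w'_v(z)\leq Q^{-13}+\sum_i\mathbf 1[z=f_i(v)]\qquad\text{for all }v,z.
\]
Apply \Cref{lem:surface} to each $f_i$ with $\gamma=Q^{-37}$. Let $\cP$ be the union of the sets $\cP_{f_i}$ and $\{P^B\mid B\in L'\}$. Then $|\cP|\leq Q^{62}$, and $\cP$ does not depend on $u$. We now change $\Delta$ three times, each time by at most $Q^{-2}$.

First, discard the terms with $p\notin\cP\circ S_u$. By \Cref{lem:surface}, their total contribution in absolute value is at most
\[
2K'\bigl(Q^{-13}+2Q^{23}\cdot2\gamma\bigr)\leq8Q^{-3}\leq Q^{-2}.
\]

Second, call $u$ \emph{bad} if two members of $\cP$ agree at $\xi_0$, or if a member of $\cP$ that is not of the form $P^B$ satisfies~\eqref{eq:identities} at $\zeta$. This has probability at most $3|\cP|^2d/|\F|$. If $u$ is not bad, the remaining polynomials $p$ are exactly the $P^B\circ S_u$ with $P^B\in\cP$, without repetition. Every term has absolute value at most $1$. So, with an error of at most $6|\cP|^3d/|\F|\leq Q^{-2}$, we are left with
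\[
\sum_{B\,:\,P^B\in\cP}\chi(\alpha(B))\,
\E\Bigl[w''_u(P^B\circ S_u)\,w_x(\widetilde B(x))\,w_{x'}(\widetilde B(x'))\,w'_v(P^B(v))\Bigr].
\]

Third, discard the terms with $B\notin L'$. Given $x$, $x'$ and $\sigma\neq0$, the point $v$ is uniform. Hence the expectation for $B$ is at most $m(B)^2(\E_yw'_y(P^B(y))+1/|\F|)$, where $y$ is uniform. By \Cref{lem:mass}, the discarded terms contribute at most $Q^{-14}(K'+1)\leq Q^{-2}$.

For $B\in L'$ the expectation is exactly $m(B)^2$, by~\eqref{eq:one} and the independence of $x$ and $x'$. What remains is therefore $\widehat w(\alpha)$. We conclude that $|\widehat w(\alpha)|\leq4Q^{-2}\leq1/Q$.
\end{proof}

\begin{corollary}\label{cor:simulator}
For every integer $j\geq1$ there is a constant $C$ such that the following holds for large $m$. If $1\leq\dim V\leq m\leq Q$ and $|\F|\geq Q^C$, then every nonempty $\cA\subseteq V^*$ has a $(3j+1,Q)$-simulator with at most
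\[
|\cA|\cdot|\F|^{C(\log m)^{8/j}}
\]
cells. It can be constructed in time polynomial in this bound.
\end{corollary}
\begin{proof}
Put $\nu=\lceil(\log m)^{1/j}\rceil$, which is at least $8$ for large $m$. Apply \Cref{lem:step} recursively to depth $j$, using the parameter $Q^{20^i}$ at depth $i$. Let $m_i$ be the bound on the dimension at depth $i$, with $m_0=m$. Take $h=\lceil m_i^{1/\nu}\rceil$ and $m_{i+1}=(3\nu h)^4$. Then $\log m_{i+1}\leq4\log(6\nu)+(4/\nu)\log m_i$, and so
\[
\log m_i\leq8\log(6\nu)+(4/\nu)^i\log m.
\]
In particular $d\leq(6\nu)^2m^{1/8}\leq Q$ at every depth, and $m_j\leq2^{4^j}(6\nu)^8$. The field is large enough if $C\geq20^jC_1$. At depth $j$ we use identity tables. Altogether there are $|\cA|\cdot|\F|^{O(j\nu)}$ tables, each with at most $|\F|^{m_j}$ cells.
\end{proof}

\subsection{Hardness of covering and of promise conflict-free colouring}

\thmcover*
\begin{proof}
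Fix an integer $j>8/\eps$. Given a formula of large size $n$, apply \Cref{thm:pcp} with $a=q+1$, and put
\[
t=\bigl\lfloor\log n/(\log\log n)^{8/j}\bigr\rfloor.
\]
Then $|\Sigma|\leq2^t$ and $(\log n)^{-q-1}\leq\frac12(72(t+2))^{-q}$. Compute the sets $\cA_o$ of \Cref{thm:criterion}, discarding variables that occur in no constraint. These sets have size $n^{O(1)}$, and $Q=2^{O(t)}$.

All spaces $V_o$ have dimension at most $m=\max(|\Sigma|^q,\lceil\log n\rceil)=(\log n)^{O(1)}\leq Q$. Apply \Cref{cor:simulator} over a field of size $2^{O(t)}$, which can be constructed by exhaustive search. Each simulator has
\[
n^{O(1)}\cdot2^{O(t(\log\log n)^{8/j})}=n^{O(1)}
\]
cells. Thus \Cref{thm:criterion} gives, in polynomial time, an instance $\X$ of arity $2c$, where $c=3(q+1)(3j+1)$. It maps to $\OR^c_2$ if the formula is satisfiable, and has covering number greater than $t$ otherwise. After adding isolated variables we have $n\leq N\leq n^{O(1)}$. Since $8/j<\eps$, it follows that $t\geq\log N/(\log\log N)^\eps$ for large $n$.
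\end{proof}

\thmcf*
\begin{proof}
Apply \Cref{thm:cover} with $\eps/2$, followed by \Cref{lem:red}, and put $r=2c$. An instance with $N_0$ variables becomes a hypergraph with $N=cN_0$ vertices. For large $N_0$ we have $\log(\ell^c)\leq\lfloor\log N_0/(\log\log N_0)^{\eps/2}\rfloor$, so in the negative case the hypergraph has no CF $\ell$-colouring.
\end{proof}

\subsection{Hardness for uniformity four}

In this section we use the full long code, and only two pairs of vertices. For an edge $(u,v)$ of a projection game with map $\pi$, call $x,y\in\F_2^{\Sigma_u}$ and $x',y'\in\F_2^{\Sigma_v}$ a \emph{separating quadruple} if every $a\in\Sigma_u$ satisfies $x(a)\neq y(a)$ or $x'(\pi(a))\neq y'(\pi(a))$.

\begin{lemma}\label{lem:four}
Consider a projection game of value less than $1/(4t^3)$, with a set $A_v\subseteq\F_2^{\Sigma_v}$ for each vertex $v$. Suppose that, for at least half of the edges, the sets at both ends have density at least $2^{-t}$. Then some edge $(u,v)$ has a separating quadruple with $x,y\in A_u$ and $x',y'\in A_v$.
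\end{lemma}
\begin{proof}
Suppose not. Take an edge whose two sets are dense, and let $D_u$ and $D_v$ be their deficiencies.

Let $E\subseteq\Sigma_u$ be such that any two members of $A_u$ agree somewhere on $E$. Then the restrictions to $E$ include no complementary pair, so a uniform $X\in A_u$ has $H(X|_E)\leq|E|-1$. On the other hand, $H(X|_E)\geq\sum_{a\in E}H(X_a\mid X_{<a})$. Therefore
\begin{equation}\label{eq:avoid}
\sum_{a\in E}D_u(a)\geq1.
\end{equation}

Generate two uniform members $x',y'$ of $A_v$ one coordinate at a time, coupling each pair of bits so that they differ as often as possible. Bits with biases $b$ and $b'$ then agree with probability $|b+b'|/2$. By~\eqref{eq:entropy}, $x'$ and $y'$ agree at a label $a'$ with probability at most $\sqrt{2D_v(a')}$. As there is no separating quadruple,~\eqref{eq:avoid} always applies to $E=\{a\mid x'(\pi(a))=y'(\pi(a))\}$. Taking expectations and using the Cauchy--Schwarz inequality, we get
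\[
1\leq\Bigl(\sum_aD_u(a)\sqrt{2D_v(\pi(a))}\Bigr)^2\leq2t\sum_aD_u(a)D_v(\pi(a)).
\]

Now let each vertex $v$ with a dense set independently choose the label $a$ with probability at least $D_v(a)/t$. Our edge is satisfied with probability at least $1/(2t^3)$. So the game has value at least $1/(4t^3)$, a contradiction.
\end{proof}

\thmfour*
\begin{proof}
Put $t=\lceil\log n\rceil$, and apply \Cref{thm:raz} with $\delta=1/(4t^3)$. Let $\Omega$ consist of the pairs $(v,x)$, where $v$ is a vertex of the game and $x\in\F_2^{\Sigma_v}$. In the satisfiable case, let $(a_v)_v$ be a labelling that satisfies every edge.

For CF colouring, take $\Omega$ as the vertex set, with an edge $((u,x),(u,y),(v,x'),(v,y'))$ for each separating quadruple. In the satisfiable case, give $(u,x)$ the integer colour $2x(a_u)$ if $u$ is on the left, and give $(v,x')$ the colour $x'(a_v)$ if $v$ is on the right. In every edge, $2$ or $1$ occurs exactly once. In the unsatisfiable case, consider a colouring with $2^t$ colours, and let $A_v$ be a largest colour class in $\F_2^{\Sigma_v}$. \Cref{lem:four} gives an edge made of two pairs of equal colours.

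For NAE colouring, take $\Omega^t$ as the vertex set. For each separating quadruple, include all edges $(p,p',z,z')$ of the following form. The tuples $p$ and $p'$ agree outside one position, in which they have the entries $(u,x)$ and $(u,y)$. The tuples $z$ and $z'$ also agree outside one position, in which they have the entries $(v,x')$ and $(v,y')$. In the satisfiable case, colour $((v_i,x_i))_{i\in[t]}$ by $\sum_ix_i(a_{v_i})\in\F_2$. Then in every edge, one of the two pairs gets different colours.

In the unsatisfiable case, consider a colouring with at most $2^{t/3}$ colours. Define a distribution on $\Omega$ by choosing a random edge of the game, a random end $v$ of it, and a uniform $x\in\F_2^{\Sigma_v}$. Under the product distribution, some colour class $A\subseteq\Omega^t$ has measure at least $2^{-t/3}$. Choose a position and fix the entries in all other positions. We call the set of those $x$ for which inserting $(v,x)$ gives a member of $A$ a \emph{fibre} at $v$. Let $A_v$ be a largest fibre at $v$, and call $v$ \emph{sparse} if $A_v$ has density less than $2^{-t}$.

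If a random end of a random edge were sparse with probability at least $1/4$, then $A$ would have measure at most $(3/4)^t+t2^{-t}$. For large $t$ this is less than $2^{-t/3}$. So at least half of the edges have no sparse end. \Cref{lem:four} now gives a separating quadruple within two fibres, and hence an edge contained in $A$.

Both hypergraphs are constructed in time $2^{t^{O(1)}}$. Thus $2^{t/3}\geq2^{(\log N)^\gamma}$ for a suitable absolute constant $\gamma>0$ and all large $n$.
\end{proof}

\end{document}
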